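\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tM}{\tilde{\mathcal{M}}}
\newcommand{\tN}{\tilde{\mathcal{N}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
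\newcommand{\vx}{\mathbf{x}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vD}{\mathbf{D}}
\newcommand{\vM}{\mathbf{M}}
\newcommand{\vN}{\mathbf{N}}
\newcommand{\vP}{\mathbf{P}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\vgam}{\boldsymbol{\gamma}}
\newcommand{\Seq}{\mathsf{Seq}(\cA)}
\newcommand{\cat}{\mathbin{\smallfrown}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}

\title{Same Odds, Same Relations: A Short Proof of the\\ All-or-None Theorem for Next-Token Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{marconato2025} characterized the pairs of softmax next-token predictors that define the same distribution, with no assumption of diversity or equal dimension. They deduced that certain linear properties hold in all or none of the models of a given distribution. We give a short, self-contained proof of both results in full generality. First, we observe that the projected embeddings of a model satisfy exactly the same linear relations as the rows of its table of log-odds, and likewise for unembeddings and columns. This defines the maps between two equivalent models and shows at once that they are invertible. Second, we transfer relational linearity along these maps by a direct substitution. Finally, we show that the condition used in this transfer is necessary.
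\end{abstract}

\section{Introduction}

Models of language often express relations between words through linear operations. Analogies appear as parallel difference vectors \citep{mikolov2013}, and the answer to a question about a subject can often be computed from the subject's representation by an affine map \citep{paccanaro2001,hernandez2024}. The likelihood, however, sees only next-token probabilities, which many different models share. \citet{marconato2025} proved that two models share them exactly when they are \emph{extended-linearly equivalent}, and that relational linearity, on suitable subspaces, holds in all or none of the models in an equivalence class.

Their proof solves for the maps between two models using pseudo-inverses, and then establishes invertibility through chains of rank inequalities. This takes several pages, and suggests a question: \textbf{Can the maps between equivalent models be obtained without solving for them?} Our \textbf{main result} is a proof in which each map is defined by sending the projected vectors of one model to those of the other. The only tools are linear combinations and orthogonal complements. There are three contributions.

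The \textbf{first contribution} (Section~\ref{sec:ident}) is a two-step proof of the identifiability theorem \citep[Theorem~5]{marconato2025}, on which everything else rests. One equivalence yields both maps, their invertibility and the equality of dimensions. One identity yields their compatibility and the converse implication.

The \textbf{second contribution} (Sections~\ref{sec:linear} and~\ref{sec:shared}) is a proof of the all-or-none theorem \citep[Theorem~14]{marconato2025} in two displayed calculations. It also gives a simpler formula for the affine map in the second model.

The \textbf{third contribution} (Section~\ref{sec:shared}) is a converse, which the two proofs do not use: relational linearity is shared by the whole class only if the condition in the all-or-none theorem can be met.

Section~\ref{sec:discussion} compares the argument with other proofs, and Section~\ref{sec:related} credits the ideas behind it. The appendices contain complete proofs, none of which invokes a result from the cited papers.

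\section{Preliminaries}

\textbf{Notation.} We keep the notation of \citet{marconato2025}. The vocabulary $\cA$ is a finite set, $\Seq$ is the set of finite strings over it, and $\cat$ is concatenation. The orthogonal projector onto a subspace $\mathcal{H}$ is $\vP_{\mathcal{H}}$. We use the elementary identity $\im(\vA)^\perp=\ker(\vA^\top)$. Objects belonging to a second model carry a tilde.

\medskip\noindent
\textbf{Next-token predictors.} A model of dimension $d$ is a pair of arbitrary functions, the embedding $\vf:\Seq\to\R^d$ and the unembedding $\vg:\cA\to\R^d$. It predicts
\[
p_{\vf,\vg}(y\mid\vx):=\frac{\exp(\vf(\vx)^\top\vg(y))}{\sum_{y'\in\cA}\exp(\vf(\vx)^\top\vg(y'))}.
\]
We write $\Theta$ for the set of models of all dimensions.

\medskip\noindent
\textbf{The table of log-odds.} Fix a token $y_0$, put $\vg_0(y):=\vg(y)-\vg(y_0)$, and define
\[
L(\vx,y):=\vf(\vx)^\top\vg_0(y)=\log\frac{p_{\vf,\vg}(y\mid\vx)}{p_{\vf,\vg}(y_0\mid\vx)}.
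\]
The distribution determines $L$. Conversely, $p_{\vf,\vg}(\cdot\mid\vx)$ is the softmax of the row $L(\vx,\cdot)$. Hence
\begin{equation}\label{eq:odds}
p_{\vf,\vg}=p_{\tilde{\vf},\tilde{\vg}}\iff L=\tilde L.
\end{equation}

\section{Identifiability from linear relations}\label{sec:ident}

Let $\cF:=\spn\{\vf(\vx):\vx\in\Seq\}$ and $\cG:=\spn\{\vg_0(y):y\in\cA\}$. A model is \emph{diverse} if $\cF=\cG=\R^d$. Under assumptions of this kind, two models of the same dimension and distribution differ by a change of basis \citep{khemakhem2020,roeder2021}. In general, one must first discard the components that have no effect on $L$.

\subsection{Effective subspaces of the model}

The components to be kept lie in the subspaces
\[
\cM:=\im(\vP_{\cF}\vP_{\cG})\subseteq\cF,
\qquad
\cN:=\ker(\vP_{\cF}\vP_{\cG})^\perp=\im(\vP_{\cG}\vP_{\cF})\subseteq\cG,
\]
introduced by \citet{marconato2025}. Exchanging $\cF$ and $\cG$ exchanges $\cM$ and $\cN$, so an argument about one applies to the other. By the two inclusions, the vectors $\vP_{\cM}\vf(\vx)$ span $\cM$ and the vectors $\vP_{\cN}\vg_0(y)$ span $\cN$.

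\begin{lemma}\label{lem:proj}
Let $\vu\in\cF$ and $\vv\in\cG$. Then:
\begin{itemize}
\item[(i)] $\vP_{\cM}\vu=\zero\iff\vu\perp\cG$, and $\vP_{\cN}\vv=\zero\iff\vv\perp\cF$;
\item[(ii)] $\vu^\top\vv=(\vP_{\cM}\vu)^\top\vv=(\vP_{\cM}\vu)^\top\vP_{\cN}\vv$.
\end{itemize}
\end{lemma}

The proofs for this section are in Appendix~\ref{app:ident}. Part (i) unpacks the definitions. Part (ii), essentially Lemma~2(iii) of \citet{marconato2025}, follows from it.

\subsection{Extended linear equivalence}

\begin{definition}[{\citealp[Definition~3]{marconato2025}}]\label{def:el}
For models of dimensions $d$ and $\tilde d$, write $(\vf,\vg)\sim_{EL}(\tilde{\vf},\tilde{\vg})$ if $\dim\cM=\dim\tM$ and there are $\vM,\vN\in\R^{d\times\tilde d}$ with the following properties. The matrix $\vM$ maps $\tM$ bijectively onto $\cM$ and vanishes on $\tM^\perp$. The matrix $\vN$ maps $\tN$ bijectively onto $\cN$ and vanishes on $\tN^\perp$. For all $\vx$ and $y$,
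\begin{align}
\vP_{\cM}\vf(\vx)&=\vM\vP_{\tM}\tilde{\vf}(\vx),\label{eq:f}\\
\vP_{\cN}\vg_0(y)&=\vN\vP_{\tN}\tilde{\vg}_0(y),\label{eq:g}\\
\vM^\top\vN&=\vP_{\tM}\vP_{\tN}.\label{eq:compat}
\end{align}
\end{definition}

The original definition calls $\vM$ and $\vN$ ``full-rank''. We have written out the meaning this has in the original proofs (Appendices B.3 and B.6 there), namely rank $\dim\cM$ with the kernels and images above. It cannot mean rank $\min\{d,\tilde d\}$, since that would contradict \eqref{eq:compat} whenever $\dim\cM<d=\tilde d$.

\subsection{The identifiability theorem}

\begin{theorem}[{\citealp[Theorem~5]{marconato2025}}]\label{thm:ident}
Any two models $(\vf,\vg),(\tilde{\vf},\tilde{\vg})\in\Theta$, whatever their dimensions, satisfy
\[
p_{\vf,\vg}=p_{\tilde{\vf},\tilde{\vg}}\iff(\vf,\vg)\sim_{EL}(\tilde{\vf},\tilde{\vg}).
\]
\end{theorem}

The idea is to read \eqref{eq:f} as the definition of $\vM$. This is legitimate, and gives a bijection, if the two families of projected embeddings satisfy the same linear relations. By Lemma~\ref{lem:proj}(i), the relations in either family are those among the rows of $L$, which the two models have in common. The columns of $L$ give $\vN$ in the same way.

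The same observation shows that $\dim\cM$, which \citet{marconato2025} call the \emph{effective complexity}, is the rank of $L$. The theorem also shows that $\sim_{EL}$ is an equivalence relation, so this needs no separate check. The diverse case is recovered as follows.

\begin{corollary}[{\citealp{roeder2021}; in the form of \citealp{marconato2025}}]\label{cor:diverse}
If $d=\tilde d$, the model $(\vf,\vg)$ is diverse, and $p_{\vf,\vg}=p_{\tilde{\vf},\tilde{\vg}}$, then $\vf=\vM\tilde{\vf}$ and $\vg_0=\vM^{-\top}\tilde{\vg}_0$ for an invertible matrix $\vM$.
\end{corollary}

\section{Linear properties}\label{sec:linear}

We recall the two properties to be transferred. Each concerns a single model, and both definitions are due to \citet[Section~4]{marconato2025}.

\subsection{Parallel vectors}

\begin{definition}
Two vectors $\vgam,\vgam'\in\R^d$ are \emph{parallel in} a subspace $\Gamma$ if $\vP_\Gamma\vgam=\beta\,\vP_\Gamma\vgam'$ for some $\beta\neq0$.
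\end{definition}

The vectors of interest are differences of unembeddings, such as $\vg(\text{``cats''})-\vg(\text{``cat''})$ and $\vg(\text{``dogs''})-\vg(\text{``dog''})$.

\subsection{Relational linearity}

\begin{definition}\label{def:rel}
A model \emph{linearly represents} a query $\vq\in\Seq$ on a subspace $\Gamma\subseteq\cG$ if there are $\vA_{\vq}\in\R^{d\times d}$ and $\va_{\vq}\in\R^d$ with
\begin{equation}\label{eq:rel}
\vP_\Gamma\vf(\vs\cat\vq)=\vP_\Gamma\big(\vA_{\vq}\vf(\vs)+\va_{\vq}\big)\qquad\text{for all }\vs\in\Seq.
\end{equation}
Given such a matrix, put $\Gamma_{\vq}:=\im(\vA_{\vq}^\top\vP_\Gamma)$.
\end{definition}

Equivalently, $\vgam^\top\vf(\vs\cat\vq)=\vgam^\top(\vA_{\vq}\vf(\vs)+\va_{\vq})$ for every $\vgam\in\Gamma$ and every $\vs$. Thus $\Gamma$ consists of the directions read after the query is appended, and $\Gamma_{\vq}$ of the directions read before.

\section{Linear properties shared by equivalent models}\label{sec:shared}

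In the next statement, the pseudo-inverse $\vN^+$ is applied only to vectors of $\cN$. There it is simply the inverse of the bijection $\vN:\tN\to\cN$. The proofs for this section are in Appendix~\ref{app:shared}.

\begin{theorem}[{All or none; \citealp[Theorem~14]{marconato2025}}]\label{thm:all}
Let $(\vf,\vg)\sim_{EL}(\tilde{\vf},\tilde{\vg})$, with matrices $\vM$ and $\vN$. Suppose that $(\vf,\vg)$ linearly represents $\vq$ on $\Gamma\subseteq\cN$, with $\Gamma_{\vq}\subseteq\cM$. Then $(\tilde{\vf},\tilde{\vg})$ linearly represents $\vq$ on $\tilde\Gamma:=\im(\vN^+\vP_\Gamma)\subseteq\tN$, with $\tilde\Gamma_{\vq}\subseteq\tM$. One may take
\begin{equation}\label{eq:formula}
\tilde{\vA}_{\vq}=\vN^\top\vA_{\vq}\vM,\qquad\tilde{\va}_{\vq}=\vN^\top\va_{\vq}.
\end{equation}
\end{theorem}

The conclusion reproduces the hypothesis in the second model, on a subspace of the same dimension. By Theorem~\ref{thm:ident}, the property therefore holds in every model of a distribution as soon as it holds in one. The matrix in \eqref{eq:formula} replaces $(\vP_\Gamma(\vN^\top)^+)^+\vP_\Gamma\vA_{\vq}\vM$ in the original proof.

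\citet[Appendix~D.1]{marconato2025} explain, using a quadratic distortion, why the transfer may fail when $\Gamma_{\vq}\not\subseteq\cM$. In fact their condition is necessary, up to the choice of $\vA_{\vq}$, and a single model tests it.

\begin{proposition}\label{prop:converse}
Let $\Gamma\subseteq\cN$. The model $(\tilde{\vf},\tilde{\vg}):=(\vP_{\cM}\vf,\vg)$ is $\sim_{EL}$-equivalent to $(\vf,\vg)$ and has $\tilde\Gamma=\Gamma$. If it linearly represents $\vq$ on $\Gamma$, then so does $(\vf,\vg)$, with a matrix for which $\Gamma_{\vq}\subseteq\cM$.
\end{proposition}

\begin{example}
Let $\cA=\{y_0,y_1\}$, $\vg(y_0)=\zero$ and $\vg(y_1)=(1,0)^\top$, and let $\vf(\vs)=(n^2,n)^\top$ for strings $\vs$ of length $n$. Then $\cM=\cN$ is the first coordinate axis; call it $\Gamma$. Since $(n+1)^2=n^2+2n+1$, the model linearly represents every one-token query on $\Gamma$. The equivalent model with embedding $(n^2,0)^\top$ does not, because $(n+1)^2$ is not an affine function of $n^2$.
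\end{example}

For completeness we include the result on parallelism. Say that $\vgam\in\cG$ and $\tilde{\vgam}\in\tilde{\cG}$ \emph{correspond} if $\vP_{\cN}\vgam=\vN\vP_{\tN}\tilde{\vgam}$. By \eqref{eq:g}, the vectors $\vg(y)-\vg(y')$ and $\tilde{\vg}(y)-\tilde{\vg}(y')$ always correspond.

\begin{theorem}[{\citealp[Theorem~15]{marconato2025}}]\label{thm:parallel}
Let $(\vf,\vg)\sim_{EL}(\tilde{\vf},\tilde{\vg})$, and let $\vgam,\vgam'\in\cG$ correspond to $\tilde{\vgam},\tilde{\vgam}'\in\tilde{\cG}$. The first pair is parallel in $\cN$ exactly when the second is parallel in $\tN$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

\paragraph{What has been removed from the original proof?}
A matrix given by a formula has to be shown to be invertible afterwards. A map defined by matching two spanning families with the same relations is invertible from the start. Treating rows and columns symmetrically also makes a second construction unnecessary. The table lists the resulting savings.

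\begin{center}
\small
\begin{tabular}{@{}p{0.27\textwidth}p{0.43\textwidth}p{0.22\textwidth}@{}}
\toprule
Task & \citet{marconato2025} & Here\\
\midrule
Facts about $\cM$ and $\cN$ & A six-part projector lemma and a rank lemma & Lemma~\ref{lem:proj}\\
Constructing $\vM$ and $\vN$ & Finite spanning samples and two different pseudo-inverse calculations & Equivalence \eqref{eq:relations}\\
Invertibility, dimensions & Two further steps of rank inequalities & Also \eqref{eq:relations}\\
Equation \eqref{eq:compat}, converse & Two separate calculations & Identity \eqref{eq:defect}\\
Relational linearity & Nested pseudo-inverses, then a step to identify the subspaces & Equations \eqref{eq:score}, \eqref{eq:transfer}\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Would a reduction to a known theorem be shorter?}
We know of no other published proof of Theorem~\ref{thm:ident} in full generality, but two reductions suggest themselves. The first is to the diverse case or, equivalently, to the uniqueness of full-rank factorizations up to a change of basis \citep[see][]{piziak1999}. One shows that the dot product pairs $\cM$ with $\cN$ nondegenerately, chooses dual bases, and checks that the two reduced models have equal dimension. One then applies the uniqueness theorem and translates its conclusion into \eqref{eq:f}--\eqref{eq:compat}. The second reduction uses the quotient theorem of \citet{lee2026}, described below, with $\cN$ as the space of probes. One verifies its hypotheses, identifies the quotient $\R^d/\cN^\perp$ with $\cM$, and again extracts \eqref{eq:f}--\eqref{eq:compat}.

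Both routes need the content of Lemma~\ref{lem:proj}, an outside theorem with its own proof, and a translation. Our argument goes from the lemma straight to the required matrices, without bases, reduced models, quotients or dual spaces.

\section{Related work and future directions}\label{sec:related}

\textbf{Identifiability of softmax models.} The definitions above and Theorems~\ref{thm:ident}, \ref{thm:all} and~\ref{thm:parallel} belong to \citet{marconato2025}, and our proof of Theorem~\ref{thm:parallel} is theirs in condensed form. Removing the normalizer with a reference token, as in \eqref{eq:odds}, is standard \citep{khemakhem2020,roeder2021}. The later proofs of softmax identifiability by \citet{nielsen2026} and \citet{lee2026} assume diversity and equal dimensions.

\medskip\noindent
\textbf{Representations modulo invisible directions.} Two recent works are close in spirit to ours. \citet{lee2026} consider two representations, each with a space of linear probes in which no nonzero probe vanishes on all inputs. If the probes realize the same functions of the input, the quotients by the probes' common kernels are canonically isomorphic. \citet{zhou2026} show that, for a log-linear ground truth and sufficient dimension, an optimal encoder is linear in the latent variables up to a term in the kernel of its readout. Their supplement also constructs a linear map by carrying linear dependencies from one family of vectors to another.

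\medskip\noindent
\textbf{Low-rank tables and minimal realizations.} That two spanning families with the same relations differ by an isomorphism is textbook linear algebra. Identifying a state space with the row space of an observable table is the classical way to prove uniqueness of minimal weighted automata \citep{schutzenberger1961,fliess1974}. For language models, \citet{yang2018} view the softmax layer as a matrix factorization, and \citet{golowich2026} use linear relations among rows of logit matrices to generate text. We claim none of these ideas. Our contribution is to observe that they apply directly to $\vP_{\cM}\vf$ and $\vP_{\cN}\vg_0$, and to derive from this the short proofs, formula \eqref{eq:formula} and Proposition~\ref{prop:converse}.

\medskip\noindent
\textbf{Approximate equality of distributions.} Like the original argument, ours concerns exact equality. For diverse models of equal dimension, \citet{nielsen2026} control the dissimilarity of representations by a distance between logits. A natural next step is to seek such bounds without diversity, by replacing exact relations among the rows of $L$ with approximate ones.

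\begin{thebibliography}{99}

\bibitem[Fliess(1974)]{fliess1974}
M.~Fliess.
Matrices de Hankel.
\emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 53:197--222, 1974.

\bibitem[Golowich et~al.(2026)]{golowich2026}
N.~Golowich, A.~Liu, and A.~Shetty.
Sequences of logits reveal the low rank structure of language models.
In \emph{ICLR}, 2026. arXiv:2510.24966.

\bibitem[Hernandez et~al.(2024)]{hernandez2024}
E.~Hernandez, A.~Sen Sharma, T.~Haklay, K.~Meng, M.~Wattenberg, J.~Andreas, Y.~Belinkov, and D.~Bau.
Linearity of relation decoding in transformer language models.
In \emph{ICLR}, 2024.

\bibitem[Khemakhem et~al.(2020)]{khemakhem2020}
I.~Khemakhem, R.~Monti, D.~Kingma, and A.~Hyv\"arinen.
ICE-BeeM: Identifiable conditional energy-based deep models based on nonlinear ICA.
In \emph{NeurIPS}, 2020.

\bibitem[Lee and Kondor(2026)]{lee2026}
S.~H. Lee and R.~Kondor.
Deep minds and shallow probes.
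arXiv:2605.11448, 2026.

\bibitem[Marconato et~al.(2025)]{marconato2025}
E.~Marconato, S.~Lachapelle, S.~Weichwald, and L.~Gresele.
All or none: Identifiable linear properties of next-token predictors in language modeling.
In \emph{AISTATS}, PMLR 258:4123--4131, 2025. arXiv:2410.23501.

\bibitem[Mikolov et~al.(2013)]{mikolov2013}
T.~Mikolov, W.~Yih, and G.~Zweig.
Linguistic regularities in continuous space word representations.
In \emph{NAACL-HLT}, pages 746--751, 2013.

\bibitem[Nielsen et~al.(2026)]{nielsen2026}
B.~M.~G. Nielsen, E.~Marconato, L.~Gresele, A.~Dittadi, and S.~Buchholz.
Logit distance bounds representational similarity.
arXiv:2602.15438, 2026.

\bibitem[Paccanaro and Hinton(2001)]{paccanaro2001}
A.~Paccanaro and G.~E. Hinton.
Learning distributed representations of concepts using linear relational embedding.
\emph{IEEE Transactions on Knowledge and Data Engineering}, 13(2):232--244, 2001.

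\bibitem[Piziak and Odell(1999)]{piziak1999}
R.~Piziak and P.~L. Odell.
Full rank factorization of matrices.
\emph{Mathematics Magazine}, 72:193--201, 1999.

\bibitem[Roeder et~al.(2021)]{roeder2021}
G.~Roeder, L.~Metz, and D.~P. Kingma.
On linear identifiability of learned representations.
In \emph{ICML}, pages 9030--9039, 2021.

\bibitem[Sch\"utzenberger(1961)]{schutzenberger1961}
M.~P. Sch\"utzenberger.
On the definition of a family of automata.
\emph{Information and Control}, 4:245--270, 1961.

\bibitem[Yang et~al.(2018)]{yang2018}
Z.~Yang, Z.~Dai, R.~Salakhutdinov, and W.~W. Cohen.
Breaking the softmax bottleneck: A high-rank RNN language model.
In \emph{ICLR}, 2018.

\bibitem[Zhou and Klindt(2026)]{zhou2026}
J.~Zhou and D.~Klindt.
Complete or sparse: A tale of two identifiabilities.
arXiv:2610.20851, 2026.

\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:ident}}\label{app:ident}

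\subsection{Proof of Lemma~\ref{lem:proj}}

\begin{proof}
(i) We have $\cM^\perp=\ker(\vP_{\cG}\vP_{\cF})$ and $\vP_{\cG}\vP_{\cF}\vu=\vP_{\cG}\vu$. So $\vu\perp\cM$ if and only if $\vu\perp\cG$. The claim about $\vv$ is symmetric.

(ii) The vector $\vu-\vP_{\cM}\vu$ lies in $\cF\cap\cM^\perp$, so by (i) it is orthogonal to $\vv\in\cG$. This is the first equality. Symmetrically, $\vv-\vP_{\cN}\vv$ is orthogonal to $\vP_{\cM}\vu\in\cF$, which is the second.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ident}}

\begin{proof}
By \eqref{eq:odds}, we may replace equality of distributions with $L=\tilde L$. We first assume this equality and prove ($\Longrightarrow$).

\medskip\noindent
\textbf{Step 1: The same relations give the maps.}
Let $(c_{\vx})$ be real numbers, finitely many of them nonzero. Since the vectors $\vg_0(y)$ span $\cG$, Lemma~\ref{lem:proj}(i) applied to $\vu=\sum_{\vx}c_{\vx}\vf(\vx)$ gives
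\begin{equation}\label{eq:relations}
\sum_{\vx}c_{\vx}\vP_{\cM}\vf(\vx)=\zero
\iff
\sum_{\vx}c_{\vx}L(\vx,y)=0\quad\text{for all }y\in\cA.
\end{equation}
The condition on the right is the same for both models. Hence, in the rule
\[
\sum_{\vx}c_{\vx}\vP_{\tM}\tilde{\vf}(\vx)\;\longmapsto\;\sum_{\vx}c_{\vx}\vP_{\cM}\vf(\vx),
\]
one side vanishes exactly when the other does. The rule is therefore a well-defined injective linear map. Its two sides range over all of $\tM$ and all of $\cM$, so it is a bijection between these spaces and $\dim\cM=\dim\tM$. Extending it by zero on $\tM^\perp$ gives $\vM$, and \eqref{eq:f} holds by construction. The same argument for combinations of the $\vg_0(y)$, with columns of $L$ in place of rows, gives $\vN$ and \eqref{eq:g}.

\medskip\noindent
\textbf{Step 2: Compatibility is equality of log-odds.}
Put $\vD:=\vM^\top\vN-\vP_{\tM}\vP_{\tN}$, $\tilde{\vu}_{\vx}:=\vP_{\tM}\tilde{\vf}(\vx)$ and $\tilde{\vv}_y:=\vP_{\tN}\tilde{\vg}_0(y)$. For any matrices satisfying \eqref{eq:f} and \eqref{eq:g}, Lemma~\ref{lem:proj}(ii) applied to each model gives
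\begin{equation}\label{eq:defect}
L(\vx,y)-\tilde L(\vx,y)
=(\vM\tilde{\vu}_{\vx})^\top\vN\tilde{\vv}_y-\tilde{\vu}_{\vx}^\top\tilde{\vv}_y
=\tilde{\vu}_{\vx}^\top\vD\,\tilde{\vv}_y.
\end{equation}
The left side is zero, the $\tilde{\vu}_{\vx}$ span $\tM$, and the $\tilde{\vv}_y$ span $\tN$. Thus $\vP_{\tM}\vD\vP_{\tN}=\zero$. This matrix equals $\vD$, because $\vM\vP_{\tM}=\vM$ and $\vN\vP_{\tN}=\vN$. So \eqref{eq:compat} holds.

\medskip\noindent
($\Longleftarrow$) If \eqref{eq:f}--\eqref{eq:compat} hold, then \eqref{eq:defect} holds with $\vD=\zero$, and so $L=\tilde L$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:diverse}}

\begin{proof}
Diversity gives $\cM=\cN=\R^d$. By Theorem~\ref{thm:ident}, the subspaces $\tM,\tN\subseteq\R^d$ also have dimension $d$. All projectors in \eqref{eq:f}--\eqref{eq:compat} are then the identity, and \eqref{eq:compat} says that $\vN=\vM^{-\top}$.
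\end{proof}

\section{Proofs of Section~\ref{sec:shared}}\label{app:shared}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Since $\Gamma\subseteq\cN$, the space $\tilde\Gamma$ is the preimage of $\Gamma$ under the bijection $\vN:\tN\to\cN$. In particular $\tilde\Gamma\subseteq\tN$. Fix $\tilde{\vgam}\in\tilde\Gamma$ and put $\vgam:=\vN\tilde{\vgam}\in\Gamma$. For every string $\vx$,
\begin{equation}\label{eq:score}
\vgam^\top\vf(\vx)
=\vgam^\top\vP_{\cM}\vf(\vx)
=\tilde{\vgam}^\top\vN^\top\vM\vP_{\tM}\tilde{\vf}(\vx)
=\tilde{\vgam}^\top\vP_{\tN}\vP_{\tM}\tilde{\vf}(\vx)
=\tilde{\vgam}^\top\tilde{\vf}(\vx).
\end{equation}
The outer equalities are Lemma~\ref{lem:proj}(ii), and the inner ones are \eqref{eq:f} and \eqref{eq:compat}. For every string $\vs$ we then have
\begin{equation}\label{eq:transfer}
\begin{aligned}
\tilde{\vgam}^\top\tilde{\vf}(\vs\cat\vq)
&=\vgam^\top\big(\vA_{\vq}\vf(\vs)+\va_{\vq}\big)
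&&\text{by \eqref{eq:score} and \eqref{eq:rel},}\\
&=\vgam^\top\big(\vA_{\vq}\vP_{\cM}\vf(\vs)+\va_{\vq}\big)
&&\text{since }\vA_{\vq}^\top\vgam\in\Gamma_{\vq}\subseteq\cM,\\
&=\tilde{\vgam}^\top\big(\vN^\top\vA_{\vq}\vM\,\tilde{\vf}(\vs)+\vN^\top\va_{\vq}\big)
&&\text{by \eqref{eq:f} and }\vM\vP_{\tM}=\vM.
\end{aligned}
\end{equation}
As $\tilde{\vgam}\in\tilde\Gamma$ was arbitrary, the second model linearly represents $\vq$ on $\tilde\Gamma$ with the parameters \eqref{eq:formula}. Finally, $\tilde\Gamma_{\vq}\subseteq\im(\vM^\top)=\ker(\vM)^\perp=\tM$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:converse}}

\begin{proof}
The first equality of Lemma~\ref{lem:proj}(ii) says that
\begin{equation}\label{eq:absorb}
\vP_{\cG}\vP_{\cM}\vu=\vP_{\cG}\vu\qquad\text{for all }\vu\in\cF.
\end{equation}
Hence $\tilde L=L$, and the models are equivalent by Theorem~\ref{thm:ident}. We have $\tilde{\cF}=\cM=\vP_{\cM}\cF$ and $\tilde{\cG}=\cG$, so \eqref{eq:absorb} also gives $\tN=\vP_{\cG}\cM=\vP_{\cG}\cF=\cN$. By \eqref{eq:g}, the matrix $\vN$ fixes a spanning set of $\cN$. Thus $\tilde\Gamma=\Gamma$.

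Suppose that the second model linearly represents $\vq$ on $\Gamma$, with parameters $\tilde{\vA}_{\vq}$ and $\tilde{\va}_{\vq}$. Using \eqref{eq:absorb} and $\Gamma\subseteq\cG$, we get
\[
\vP_\Gamma\vf(\vs\cat\vq)=\vP_\Gamma\vP_{\cM}\vf(\vs\cat\vq)=\vP_\Gamma\big(\tilde{\vA}_{\vq}\vP_{\cM}\vf(\vs)+\tilde{\va}_{\vq}\big).
\]
This is \eqref{eq:rel} with $\vA_{\vq}:=\tilde{\vA}_{\vq}\vP_{\cM}$, and $\Gamma_{\vq}\subseteq\im(\vA_{\vq}^\top)\subseteq\cM$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:parallel}}

\begin{proof}
For every $\beta$ we have $\vP_{\cN}(\vgam-\beta\vgam')=\vN\vP_{\tN}(\tilde{\vgam}-\beta\tilde{\vgam}')$. Since $\vN$ is injective on $\tN$, the left side vanishes if and only if $\vP_{\tN}(\tilde{\vgam}-\beta\tilde{\vgam}')$ does.
\end{proof}

\end{document}
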